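\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\proj}{{\bf proj}}
\newcommand{\conv}{{\bf conv}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Len}{{\rm Len}}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}

\title{\Large\bf Finite length of accelerated multiobjective gradient flows:\\ the sharp range of Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much Hessian-driven damping makes an accelerated gradient flow travel a finite distance. We study the flow of Jiang and Luo [arXiv:2611.17813, 2026] for convex multiobjective problems on $\R^n$. If its normalized damping stays between two positive constants, then every bounded trajectory has finite length. The objectives need only be convex and continuously differentiable, and the constant in the estimate depends only on $n$ and the damping range. Both restrictions on the damping are sharp. For every damping that tends to zero, and for every damping that increases to infinity, some $C^\infty$ convex objective with Lipschitz gradient has a bounded trajectory of infinite length. The same method gives finite length for the heavy-ball system, for the vanishing viscosity $\alpha/s$ with $\alpha>3$, and for the accelerated proximal gradient method with momentum $(k-1)/(k+\alpha-1)$, $\alpha>3$, with any number of objectives. For $\alpha=3$, the iterates of Nesterov's method can have infinite length in dimension one. To our knowledge, these results are new even for a single objective.
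\end{abstract}

\section{Introduction}
Let $\R^n$ carry the Euclidean inner product $\dual{\cdot,\cdot}$ and norm $\nm\cdot$. We are concerned with the problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n}F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
where $m\geq1$ and the objectives are convex and of class $C^1$. Put $C(x):=\conv\{\nabla f_1(x),\ldots,\nabla f_m(x)\}$.

Inertial dynamics for \eqref{MOP} are faster than steepest descent, but they oscillate, and Hessian-driven damping is the usual remedy. A natural measure of the total oscillation of a trajectory is its length
\[
\Len(X):=\int_0^\infty\nm{X'(t)}\dd t.
\]
The length does not depend on the time parametrization, and its finiteness is stronger than convergence. We ask which damping laws make it finite for all convex objectives.

\subsection{Related works}
\subsubsection{Length of trajectories in the single objective case}
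A bounded gradient curve of a convex function on $\R^n$ has finite length, by the work of Manselli and Pucci \cite{MP} and Daniilidis et al.\ \cite{DDDL}. Such a curve is self-contracted: its distance to any of its later points is nonincreasing. The proofs use this property to show that the convex hull of the remaining arc loses mean width at a definite rate. See \cite{DDD,ST} for relaxations and other norms, and \cite{GBR} for gradient descent.

Inertial trajectories are not self-contracted. Their length is known to be finite under a Kurdyka--\L ojasiewicz inequality in various settings \cite{AABR,BBJ}, but smooth convex functions need not satisfy such an inequality \cite{BDLM}. For the model
\[
x''(s)+\frac\alpha s x'(s)+\nabla f(x(s))=0
\]
of Nesterov's method \cite{Nes,SBC}, trajectories converge when $\alpha>3$ \cite{ACPR} and when $\alpha=3$ \cite{JR}. They may fail to converge when $\alpha<3$ \cite{Mor}. The work closest to our question is that of Ryu \cite{Ryu}. For $\alpha=3$, he constructed a differentiable convex function on $\R^2$ with a trajectory of infinite length, and he showed that quadratic functions have no such trajectory.

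Hessian-driven damping goes back to Alvarez et al.\ \cite{AABR}. It was combined with vanishing viscosity in \cite{ACFR,APR} and with time scaling by Chen and Luo \cite{CL}.

\subsubsection{Multiobjective dynamical models}
The multiobjective steepest descent flow is $x'+\proj_{C(x)}(0)=0$; see \cite{AG}. Sonntag and Peitz \cite{SP1,SP2} introduced the inertial systems
\begin{equation}\tag{IMOG$'$}\label{IMOG}
x''+\gamma x'+\proj_{C(x)}(-x'')=0
\end{equation}
and
\begin{equation}\tag{MAVD}\label{MAVD}
x''+\frac\alpha s x'+\proj_{C(x)}(-x'')=0.
\end{equation}
Luo et al.\ \cite{LTY} identified \eqref{MAVD} with $\alpha=3$ as the limit of the accelerated proximal gradient method of Tanabe et al.\ \cite{TFY}. Point convergence in this case is due to Yin \cite{Yin}.

Jiang and Luo \cite{JL} added implicit Hessian-driven damping. For objectives that are merely convex, their system is
\begin{equation}\tag{HAMG}\label{HAMG}
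\dot X=\eta\sigma(V-X)-\eta\sigma^2P,\qquad \dot V=-\sigma P,\qquad \dot\eta=-\sigma\eta^2,\qquad P=\proj_{C(X)}\Big(\frac{V-X}\sigma\Big),
\end{equation}
where $\sigma>0$ is a function of time with divergent integral. For $m=1$ it is the flow of \cite{CL}, up to a change of time. We call
\[
\xi:=\sigma\eta
\]
the \emph{normalized damping}. The trajectory convergence theorem of \cite{JL} holds under assumptions that include $1\leq\xi\leq6$.

\subsection{Motivation}
Three gaps in this theory led to the present work.
\begin{itemize}
\item[\bf(i)] {\bf Oscillation reduction.} In \cite{JL} this effect is supported by experiments and by weighted residual estimates. Neither bounds the total movement of the trajectory.
\item[\bf(ii)] {\bf From $L^2$ to $L^1$.} Lyapunov arguments give bounds such as $\int s\nm{x'(s)}^2\dd s<\infty$ or $\sum k\nm{x_k-x_{k-1}}^2<\infty$. These just fail to imply finite length.
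\item[\bf(iii)] {\bf The amount of damping.} It is not clear whether the restrictions on $\xi$ in \cite{JL} reflect the geometry of the trajectories, or whether more damping always means less oscillation.
\end{itemize}

\subsection{Main contribution}
We prove that every bounded trajectory of \eqref{HAMG} with $0<\xi_0\leq\xi\leq\xi_1<\infty$ satisfies
\[
\Len(X)+\Len(V)\leq K(n,\xi_0,\xi_1)\,R.
\]
Here $R$, defined in \eqref{R}, is the scale of the initial Lyapunov energy. The constant $K$ does not depend on the objectives or on their number. We also prove a converse. For $n\geq2$ and continuous monotone $\xi$,
\[
\text{all bounded trajectories of all convex problems have finite length}
\quad\Longleftrightarrow\quad 0<\lim\xi<\infty.
\]
To interpret this, take $m=1$ and smooth data. In the time $s=2/\sqrt\eta$, the flow reads
\[
x''+\frac3sx'+\beta(s)\nabla^2f(x)x'+\Big(1+\beta'(s)+\frac{\beta(s)}s\Big)\nabla f(x)=0,\qquad\beta(s)=\frac{\xi s}2.
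\]
So the Hessian coefficient has to grow linearly. A constant coefficient is too weak, and a superlinear one creates oscillations of a different kind.

The method also applies to viscous damping and to explicit algorithms. Table \ref{tab} lists the results. All the counterexamples are coercive $C^\infty$ convex functions with Lipschitz gradient. In particular, the case $\xi=0$ strengthens the theorem of \cite{Ryu} in both regularity and dimension.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Model&Parameter&Length of bounded trajectories&Result\\
\midrule
\eqref{HAMG}&$0<\xi_0\leq\xi\leq\xi_1$&finite&Theorem \ref{thm:main}\\
\eqref{HAMG}&$\xi\to0$&can be infinite for $n=1$&Theorem \ref{thm:sharp}\\
\eqref{HAMG}&$\xi\uparrow\infty$&can be infinite for $n=2$&Theorem \ref{thm:sharp}\\
\eqref{MAVD}&$\alpha=3$&can be infinite for $n=1$&Theorem \ref{thm:sharp}\\
\eqref{MAVD}, \eqref{IMOG}&$\alpha>3$, $\gamma>0$&finite&Theorem \ref{thm:visc}\\
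Accelerated proximal gradient&$\alpha>3$&finite&Theorem \ref{thm:apg}\\
Accelerated proximal gradient&$\alpha=3$&can be infinite for $n=1$&Theorem \ref{thm:nag}\\
\bottomrule
\end{tabular}
\caption{Length of trajectories for convex objectives on $\R^n$.}\label{tab}
\end{table}

The positive results rest on two facts. First, a Lyapunov estimate whose reference point lies in the convex hull of the future trajectory bounds the length by the sum of the distances from the trajectory to these hulls. Second, for \emph{any} polygon in $\R^n$, that sum is at most an arbitrarily small fraction of the length plus a multiple of the diameter. The idea of working with the hull of the future comes from \cite{DDDL,MP}. We replace their mean-width estimate by an induction on dimension.

\subsection{Organization}
Section \ref{sec:pre} rescales the flow and records the basic estimates. Section \ref{sec:crit} proves a criterion for finite length, which Section \ref{sec:main} applies to \eqref{HAMG}. Section \ref{sec:sharp} contains the counterexamples. Section \ref{sec:more} treats viscous damping and discrete methods, and Section \ref{sec:con} concludes.

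\section{Preliminaries}\label{sec:pre}
\subsection{Merit function}
Set $f(x;z):=\min_j[f_j(x)-f_j(z)]$ and $u_0(x):=\sup_zf(x;z)$. A point $x$ is weakly Pareto optimal exactly when $u_0(x)=0$. Averaging the gradient inequalities of the objectives gives
\begin{equation}\label{cvx}
f(x;z)\leq\dual{p,x-z}\qquad\text{for all }p\in C(x).
\end{equation}

\subsection{Time rescaling}
We use $t=\ln(\eta_0/\eta)$ as the time variable, so that $\eta(t)=\eta_0e^{-t}$. Write $D:=V-X$ and $G:=P/\eta$. By the variational characterization of the projection, \eqref{HAMG} becomes
\begin{equation}\label{flow}
X'=D-\xi G,\qquad V'=-G,\qquad P\in C(X),\qquad\dual{q-P,X'}\leq0\quad\forall\,q\in C(X).
\end{equation}
This makes sense for any measurable, locally bounded $\xi\geq0$. For $\xi=0$ it is \eqref{MAVD} with $\alpha=3$ in the time $s=2/\sqrt\eta$.

A \emph{solution} is a locally absolutely continuous pair $(X,V)$ on $[0,\infty)$ that satisfies \eqref{flow} almost everywhere, for some measurable $P$. Its initial value is $(X_0,V_0)$. Our positive results concern every solution, so uniqueness is not needed. For existence, see \cite{JL,SP2}. When $X$ is bounded, define the finite number $R\geq0$ by
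\begin{equation}\label{R}
R^2:=\sup_{t\geq0}\Big\{\frac{\max\{f(X_0;X(t)),0\}}{\eta_0}+\nm{X(t)-V_0}^2\Big\}
\leq\frac{u_0(X_0)}{\eta_0}+\sup_{t\geq0}\nm{X(t)-V_0}^2.
\end{equation}

\subsection{Energy and Lyapunov estimates}
Up to normalization, the Lyapunov function of \cite{JL} is
\[
\mathcal E(t;z):=\frac{f(X(t);z)}{\eta(t)}+\frac12\nm{V(t)-z}^2.
\]
We recall the computation because we use it for a wider range of $\xi$.

\begin{lem}\label{lem:basic}
For every solution of \eqref{flow}, every $z\in\R^n$ and almost every $t$,
\begin{align}
\frac{\rm d}{{\rm d}t}f_j(X)&\leq\eta\big(\dual{G,D}-\xi\nm G^2\big),\qquad1\leq j\leq m,\label{df}\\
D'&=-D+(\xi-1)G,\label{dD}\\
\frac{\rm d}{{\rm d}t}\mathcal E(t;z)&\leq-\xi\nm G^2-\Big[\dual{G,X-z}-\frac{f(X;z)}\eta\Big]\leq-\xi\nm G^2.\label{dE}
\end{align}
\end{lem}
\begin{proof}
Taking $q=\nabla f_j(X)$ in \eqref{flow} gives \eqref{df}, and subtracting the two equations gives \eqref{dD}. The function $f(X(t);z)$ is a minimum of finitely many locally absolutely continuous functions, so its derivative also obeys the bound in \eqref{df}. Hence
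\[
\frac{\rm d}{{\rm d}t}\mathcal E\leq\frac{f(X;z)}\eta+\dual{G,D}-\xi\nm G^2-\dual{G,V-z}.
\]
This is the first inequality in \eqref{dE}. The second follows from \eqref{cvx}.
\end{proof}

\begin{rem}\label{rem:bdd}
Boundedness of $X$ is automatic in the following two cases.
\begin{itemize}
\item[(i)] The common lower level sets of the objectives are bounded and $\xi\leq6$. Indeed, \eqref{df} and \eqref{dD} show that $f_j(X)+\frac\eta2\nm D^2$ has derivative at most $\eta(\xi\dual{G,D}-\xi\nm G^2-\frac32\nm D^2)\leq0$.
\item[(ii)] There is one objective, and it has a minimizer $z$. Then $\dual{G,X-z}\geq0$, and
\begin{equation}\label{bdd}
\nm{V-z}^2\leq2\mathcal E(0;z),\qquad\frac{\rm d}{{\rm d}t}\nm{X-z}^2\leq\nm{V-z}^2-\nm{X-z}^2.
\end{equation}
\end{itemize}
\end{rem}

\section{A Criterion for Finite Length}\label{sec:crit}
\subsection{A geometric inequality}
The next lemma is the only place where the positive results use the dimension.

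\begin{lem}[\bf Distances to future hulls]\label{lem:geo}
For $n\geq1$ and $0<\varepsilon\leq1$ there is a constant $\Gamma(n,\varepsilon)$ such that every finite sequence $x_0,\ldots,x_N\in\R^n$ satisfies
\[
\sum_{k<N}\dist\big(x_k,\conv\{x_{k+1},\ldots,x_N\}\big)\leq\varepsilon\sum_{k<N}\nm{x_{k+1}-x_k}+\Gamma(n,\varepsilon)\max_{k,l}\nm{x_k-x_l}.
\]
\end{lem}
\begin{proof}
Let $h_k$ be the $k$th distance on the left. By separation, there is $\nu_k$ with
\begin{equation}\label{normal}
\nm{\nu_k}\leq1,\qquad\dual{\nu_k,x_k-x_l}\geq h_k\quad\text{for all }l>k.
\end{equation}
For a nonempty interval of integers $I\subset\{0,\ldots,N-1\}$, put
\[
H(I):=\sum_{k\in I}h_k,\qquad\ell(I):=\sum_{k\in I}\nm{x_{k+1}-x_k},\qquad\mathcal N(I):=\conv\big(\{0\}\cup\{\nu_k:k\in I\}\big),
\]
and
\[
g(I):=\max_{k\in I,\ u\in\mathcal N(I)}\ \min_{\max I<l\leq N}\dual{u,x_k-x_l}.
\]
Then $g$ is nondecreasing under inclusion, $g(\{k\})\geq h_k$, and $0\leq g(I)\leq\max_{k,l}\nm{x_k-x_l}$.

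Call $I$ \emph{$(d,\delta)$-flat} if all $\nu_k$, $k\in I$, lie within distance $\delta$ of one linear subspace of dimension at most $d$. We prove the following statement by induction on $d\in\{0,\ldots,n\}$.
\begin{quote}
For each $\varepsilon\in(0,1]$ there are $\delta\in(0,1]$ and $K\geq0$, depending only on $d$ and $\varepsilon$, such that $H(I)\leq\varepsilon\ell(I)+Kg(I)$ for every $(d,\delta)$-flat $I$.
\end{quote}
Every interval is $(n,\delta)$-flat, so the case $d=n$ proves the lemma. For $d=0$, take $\delta=\varepsilon$ and $K=0$, and use \eqref{normal} with $l=k+1$.

Let $d\geq1$, and let $\delta',K'$ be the constants for $d-1$ and $\varepsilon/3$. Set
\[
\gamma:=\frac\varepsilon{3(K'+1)},\qquad c:=\frac12\Big(\frac{\gamma\delta'}{4d}\Big)^d,\qquad\delta:=\frac{c\gamma}4.
\]
Let $I$ be $(d,\delta)$-flat with respect to a subspace $E$. We may assume $\dim E=d$. Let $\Pi$ be the orthogonal projection onto $E$.

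\emph{Step 1: partition.} Going from left to right, cut $I$ into intervals $I_1,\ldots,I_r$, each as short as possible subject to not being $(d-1,\delta')$-flat. What remains at the end is $(d-1,\delta')$-flat or empty. The same is true of each $I_i$ with its last index $k$ removed, and $h_k\leq g(I_i)$ for that index. The induction hypothesis therefore gives
\begin{equation}\label{step1}
H(I)\leq\frac\varepsilon3\ell(I)+(K'+1)\Big(g(I)+\sum_{i=1}^rg(I_i)\Big).
\end{equation}

\emph{Step 2: many separating directions.} Fix $i$. Since $I_i$ is not $(d-1,\delta')$-flat, we can pick $w_1,\ldots,w_d$ among the $\nu_k$, $k\in I_i$, each at distance more than $\delta'$ from the span of its predecessors. Thus $\nm{w_1\wedge\cdots\wedge w_d}\geq(\delta')^d$. By multilinearity,
\[
\nm{\Pi w_1\wedge\cdots\wedge\Pi w_d}\geq(\delta')^d-d\delta\geq(\delta')^d/2.
\]
Let $(k_i,u_i)$ attain $g(I_i)$, and define
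\[
Q_i:=\Big\{u_i+\sum_{p=1}^d\lambda_pw_p:\ 0\leq\lambda_p\leq\gamma/d\Big\}\subset2\mathcal N(I).
\]
The set $\Pi Q_i$ lies in the ball of radius $2$ in $E$, whose volume is at most $4^d$. So it fills at least a fraction $c$ of that ball. For $l>\max I_i$, \eqref{normal} gives $\dual{w_p,x_{k_i}-x_l}\geq-\ell(I_i)$. Hence
\begin{equation}\label{step2}
\dual{u,x_{k_i}-x_l}\geq b_i:=g(I_i)-\gamma\ell(I_i)\qquad\text{for all }u\in Q_i,\ l>\max I_i.
\end{equation}

\emph{Step 3: a common direction.} Average the function $\sum_i(b_i)_+\mathbf1_{\Pi Q_i}$ over the ball. This gives $y\in E$ such that the set $A:=\{i:b_i>0,\ y\in\Pi Q_i\}$ satisfies
\[
\sum_{i\in A}b_i\geq c\sum_{i=1}^r(b_i)_+.
\]
Suppose $A\neq\emptyset$. For $i\in A$, choose $v_i\in Q_i$ with $\Pi v_i=y$. Every point of $2\mathcal N(I)$ is within $2\delta$ of $E$, so the $v_i$ are within $4\delta$ of one another. Put $v:=v_{\max A}$. For consecutive members $i<i'$ of $A$, \eqref{step2} gives
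\[
\dual{v,x_{k_i}-x_{k_{i'}}}\geq b_i-4\delta\nm{x_{k_i}-x_{k_{i'}}}.
\]
For $i=\max A$, \eqref{step2} applies to $v$ itself. Adding these inequalities, we obtain
\[
\dual{v,x_{k_{\min A}}-x_l}\geq\sum_{i\in A}b_i-4\delta\ell(I)\qquad\text{for all }l>\max I.
\]
Since $v/2\in\mathcal N(I)$, it follows that $c\sum_i(b_i)_+\leq2g(I)+4\delta\ell(I)$. This also holds if $A=\emptyset$. Therefore
\[
\sum_{i=1}^rg(I_i)\leq\gamma\ell(I)+\sum_{i=1}^r(b_i)_+\leq2\gamma\ell(I)+\frac2cg(I).
\]
Inserting this into \eqref{step1} completes the induction, with $K=(K'+1)(1+2/c)$.
\end{proof}

\subsection{From local square sums to the length}
In the applications, $a_k^2$ will be the dissipation during one unit of time. It is essential that $M$ in \eqref{cacc} does not depend on the width $l-k$ of the window.

\begin{thm}[\bf Finite length criterion]\label{thm:crit}
Let $x_k\in\R^n$ and $a_k\geq0$ for $k\geq0$, and let $M\geq1$ and $B\geq0$. Assume that
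\[
a_k\leq B,\qquad\nm{x_k-x_l}\leq B,\qquad\nm{x_{k+1}-x_k}\leq Ma_k\qquad\text{for all }k,l.
\]
Assume also that, whenever $l\geq k+2$ and $z\in\conv\{x_i:i\geq l\}$,
\begin{equation}\label{cacc}
\sum_{i=k}^{l-1}a_i^2\leq M^2\Big(a_k^2+\sum_{j\geq0}2^{-j}a_{l-1+j}^2+\nm{x_k-z}^2\Big).
\end{equation}
Then $\sum_ka_k\leq KB$, where $K$ depends only on $n$ and $M$.
\end{thm}
\begin{proof}
Let $T:=\lceil100M^2\rceil$. Fix $N$ and put $S:=\sum_{k\leq N}a_k$. For $k\leq N$, define
\[
h_k:=\dist\big(x_k,\conv\{x_i:k<i\leq N+T,\ i\equiv k\ ({\rm mod}\ T)\}\big).
\]
By \eqref{cacc} with $l=k+T$ and the Cauchy--Schwarz inequality,
\[
\frac1T\sum_{i=0}^{T-1}a_{k+i}\leq\frac1{10}\Big(a_k+\sum_{j\geq0}2^{-j/2}a_{k+T-1+j}+h_k\Big).
\]
We sum this over $k\leq N$. Note that $|\sum_{k\leq N}a_{k+j}-S|\leq jB$, that $\sum_j2^{-j/2}<4$, and that $\sum_jj2^{-j/2}<9$. We get $10(S-TB)\leq5S+(4T+9)B+\sum_kh_k$, and hence
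\begin{equation}\label{S}
5S\leq15TB+\sum_{k\leq N}h_k.
\end{equation}
Each residue class modulo $T$ in $\{0,\ldots,N+T\}$ defines a polygon of length at most $M(S+TB)$. Apply Lemma \ref{lem:geo} to these $T$ polygons with $\varepsilon=1/(MT)$. This gives
\[
\sum_{k\leq N}h_k\leq S+TB+T\,\Gamma(n,\varepsilon)B.
\]
Together with \eqref{S}, we obtain $4S\leq(16+\Gamma(n,\varepsilon))TB$ for every $N$.
\end{proof}

\section{Finite Length of the HAMG Trajectories}\label{sec:main}
\begin{thm}[\bf Finite length]\label{thm:main}
Suppose $0<\xi_0\leq\xi(t)\leq\xi_1<\infty$. Every solution of \eqref{flow} with $X$ bounded satisfies
\[
\Len(X)+\Len(V)\leq K(n,\xi_0,\xi_1)\,R.
\]
Moreover, $X$ and $V$ converge to the same weak Pareto point.
\end{thm}
\begin{proof}
Until the last step, $K$ denotes constants that depend only on $\xi_0$ and $\xi_1$. Set
\[
\omega:=\nm D^2+\nm G^2,\qquad x_k:=X(k),\qquad a_k^2:=\int_k^{k+1}\omega(t)\dd t.
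\]
By \eqref{flow},
\begin{equation}\label{unit}
\int_k^{k+1}\big(\nm{X'}+\nm{V'}\big)\dd t\leq Ka_k.
\end{equation}
From \eqref{dD} we have $(\nm D^2)'\leq-\nm D^2+(1+\xi_1)^2\nm G^2$. Combining this with \eqref{dE} yields
\begin{equation}\label{window}
\int_s^t\omega\leq K\big(\nm{D(s)}^2+\mathcal E(s;z)-\mathcal E(t;z)\big),\qquad0\leq s<t,\quad z\in\R^n.
\end{equation}
Take $s=0$ and $z=X(t)$. Then $\mathcal E(t;z)\geq0$, $\mathcal E(0;z)\leq R^2$ and $\nm{D(0)}\leq R$. Hence $\sum_ka_k^2\leq KR^2$. Also $\nm{x_k-x_l}\leq2R$.

It remains to check \eqref{cacc}. Let $l\geq k+2$ and $z\in\conv\{x_i:i\geq l\}$. Choose $s\in[k,k+1]$ with $P(s)\in C(X(s))$ and $\omega(s)\leq a_k^2$. By \eqref{cvx} and \eqref{unit},
\begin{equation}\label{left}
\mathcal E(s;z)\leq\nm{G(s)}\nm{X(s)-z}+\nm{D(s)}^2+\nm{X(s)-z}^2\leq K\big(a_k^2+\nm{x_k-z}^2\big).
\end{equation}
Next, \eqref{df} implies $\frac{\rm d}{{\rm d}t}f_j(X)\leq\eta\nm D^2/(4\xi_0)$. By convexity, for every $j$,
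\[
f_j(z)\leq\sup_{t\geq l}f_j(X(t))\leq f_j(X(l))+\frac1{4\xi_0}\int_l^\infty\eta\,\omega\dd t.
\]
Dividing by $\eta(l)$ gives
\begin{equation}\label{right}
-\mathcal E(l;z)\leq\frac1{4\xi_0}\int_l^\infty e^{l-t}\omega(t)\dd t\leq K\sum_{j\geq0}2^{-j}a_{l-1+j}^2.
\end{equation}
Since $\sum_{i=k}^{l-1}a_i^2\leq a_k^2+\int_s^l\omega$, the estimates \eqref{window}--\eqref{right} prove \eqref{cacc}. The length bound now follows from Theorem \ref{thm:crit}, with $B=KR$, and \eqref{unit}.

In particular, $X$ and $V$ converge. Their limits agree because $D\in L^2$. The common limit $x_\infty$ satisfies $f(x_\infty;z)\leq\lim_{t\to\infty}\eta(t)\mathcal E(0;z)=0$ for all $z$, so $u_0(x_\infty)=0$.
\end{proof}

By Remark \ref{rem:bdd}, the theorem covers the range of damping in the convergence theorem of \cite{JL}.

\begin{coro}
If the common lower level sets are bounded and $1\leq\xi\leq6$, then every global solution of \eqref{HAMG} in $\R^n$ satisfies $\Len(X)+\Len(V)\leq K(n)R$.
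\end{coro}

\section{Sharpness of the Damping Range}\label{sec:sharp}
In this section there is a single objective $f$. After multiplying $f$ by a constant we may take $\eta_0=1$, so that
\begin{equation}\label{scalar}
X'=V-X-\xi(t)e^t\nabla f(X),\qquad V'=-e^t\nabla f(X).
\end{equation}

\begin{thm}[\bf Infinite length]\label{thm:sharp}
Let $\xi:[0,\infty)\to[0,\infty)$ be continuous. Suppose that either
\begin{itemize}
\item[(i)] $n=1$ and $\xi(t)\to0$, or
\item[(ii)] $n=2$, and $\xi$ is nondecreasing with $\xi(t)\to\infty$.
\end{itemize}
Then for any initial data there is a coercive convex $f\in C^\infty(\R^n)$, with $1$-Lipschitz gradient, for which the solution of \eqref{scalar} is bounded and $\Len(X)=\infty$.
\end{thm}

The examples extend to higher dimensions by adding a quadratic in the extra variables, and to $m>1$ by repeating the objective. Theorem \ref{thm:main} may be applied from a late initial time. We thus obtain the following characterization.

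\begin{coro}[\bf Sharp range]
Let $n\geq2$ and $m\geq1$, and let $\xi\geq0$ be continuous and monotone. Every bounded trajectory $X$ of \eqref{flow} has finite length, for all convex $C^1$ objectives, if and only if $0<\lim_{t\to\infty}\xi(t)<\infty$.
\end{coro}

\subsection{Reduction to one perturbation}
We build $f$ from perturbations that act at widely separated times. A similar separation of scales is used in \cite{SW} to construct slowly converging gradient flows.

Fix $\xi$ and the initial data. Let $\mathcal F$ be the class of convex $C^\infty$ functions $f\geq0$ with three properties: each derivative of order at least one is bounded, $\sup\nm{\nabla^2f}<1$, and the zero set $Z(f)$ is compact with nonempty interior. Consider the following statement.
\begin{itemize}
\item[\bf(P)] For every $f\in\mathcal F$ and $\Lambda>0$ there are convex functions $g_i\geq0$ such that $f+g_i\in\mathcal F$ and the trajectory for $f+g_i$ has length greater than $\Lambda$. As $i\to\infty$, $g_i\to0$ locally uniformly, and each derivative of $g_i$ of order at least one tends to zero uniformly.
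\end{itemize}

\begin{lem}\label{lem:diag}
If (P) holds, then so does the conclusion of Theorem \ref{thm:sharp}.
\end{lem}
\begin{proof}
We construct $f^{[k]}\in\mathcal F$, $k\geq1$, whose trajectory has length greater than $k$. The first exists by (P). On compact time intervals, the trajectory depends continuously on $\nabla f$, and length is lower semicontinuous. So there is $\varepsilon_k>0$ such that the length exceeds $k$ for every smooth convex $f$ with $\sup\|\nabla f-\nabla f^{[k]}\|\leq\varepsilon_k$. We take $\varepsilon_k$ nonincreasing in $k$.

By (P), choose $f^{[k+1]}=f^{[k]}+g$ such that $g(0)$ and the derivatives of $g$ of orders $1,\ldots,k$ are bounded by $2^{-k}\varepsilon_k$. The limit $f$ is convex and $C^\infty$, with $\nm{\nabla^2f}\leq1$. It satisfies $\sup\|\nabla f-\nabla f^{[k]}\|\leq\varepsilon_k$ for all $k$, so its trajectory has infinite length. Finally, $f\geq f^{[1]}$ is coercive, and the solution is bounded by \eqref{bdd}.
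\end{proof}

We next describe the trajectory before it is perturbed. The use of an interior minimizer to integrate the gradient is classical; compare \cite{ACPR}. If $\xi$ is nondecreasing and $\xi(s)>0$, then $V'=(X'-D)/\xi$ and an integration by parts give
\begin{equation}\label{parts}
\Big\|V(t)-V(s)+\int_s^t\frac D\xi\Big\|\leq\frac{2\sup\nm X}{\xi(s)},\qquad t\geq s.
\end{equation}

\begin{lem}\label{lem:settle}
For $f\in\mathcal F$, the limit $v:=\lim_{t\to\infty}V(t)$ exists. Suppose in addition that $\xi$ is bounded, or that $\xi$ is nondecreasing and unbounded with $\int^\infty1/\xi=\infty$. Then $v\in Z(f)$, $X(t)\to v$ and $\mathcal E(t;v)\to0$.
\end{lem}
\begin{proof}
Let $Z(f)$ contain the ball with center $z$ and radius $r>0$. The gradient inequality at the points of this ball gives
\begin{equation}\label{ball}
\dual{\nabla f(x),x-z}-f(x)\geq r\nm{\nabla f(x)}.
\end{equation}
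By \eqref{dE}, $r\int_0^\infty\nm G\leq\mathcal E(0;z)$, so $V$ converges. The trajectory $X$ is bounded and $f(X)\leq e^{-t}\mathcal E(0;z)$, so all its cluster points lie in $Z(f)$.

If $\xi$ is bounded, then \eqref{dD} and $G\in L^1$ give $D\to0$, so $v\in Z(f)$. In the other case, \eqref{parts} shows that $\int_s^tD/\xi$ is bounded in $t$. If $v\notin Z(f)$, a vector $u$ separating $v$ from $Z(f)$ would satisfy $\liminf\dual{u,D}>0$. This contradicts $\int^\infty1/\xi=\infty$.

Now \eqref{bdd} with $z=v$ gives $X\to v$. Finally, $0\leq e^tf(X)\leq\nm G\nm{X-v}$ and $\liminf\nm G=0$. Hence the monotone function $\mathcal E(t;v)$ tends to zero.
\end{proof}

\subsection{Vanishing damping}
At the critical viscosity, motion in the potential $|x|$ loses no Lyapunov energy. This extremal role of $|x|$ is known from \cite{AAD}. We use a smooth version with a small flat bottom.

Given $T>0$, put $\delta:=e^{-T}/20$ and $\tau_0:=-\ln50$. Let $g$ be the convolution of $(|x|-\delta)_+$ with an even mollifier supported in $[-\delta/2,\delta/2]$. Then $g$ is convex, vanishes near $0$, and equals $|x|-\delta$ for $|x|\geq2\delta$. Moreover,
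\[
|g'|\leq1,\qquad g(x)\geq|x|-\delta,\qquad0\leq xg'(x)-g(x)\leq\delta.
\]

\begin{lem}\label{lem:cone}
Let $X'=V-X$ and $V'=-e^\tau g'(X)$ on $[\tau_0,T]$, and put $J:=e^\tau g(X)+V^2/2$. If $|X(\tau_0)|<1$ and $0.32\leq J(\tau_0)\leq1/2$, then $|X|<1$ on $[\tau_0,T]$ and $\int_0^T|X'|\geq T/6-2$.
\end{lem}
\begin{proof}
We have $J'=e^\tau(g(X)-Xg'(X))\in[-\delta e^\tau,0]$, so $1/4\leq J\leq1/2$. Hence $|V|\leq1$, and the first equation keeps $|X|<1$. On $[0,T]$ we also have $|X|\leq g(X)+\delta\leq e^{-\tau}$. Furthermore,
\[
e^\tau g(X)\leq e^\tau Xg'(X)=X'V-(XV)',\qquad V^2\leq|X|+|X'|.
\]
Integrating over $[0,T]$ gives $T/4\leq\int_0^TJ\leq\frac32\int_0^T|X'|+\frac52$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} (i)]
We verify (P). Let $f\in\mathcal F$, and let $v\in Z(f)$ be the limit from Lemma \ref{lem:settle}. An affine change $x\mapsto ax+b$, with $f$ multiplied by $a^2$, preserves \eqref{scalar} and $\mathcal F$ and multiplies lengths by $|a|$. So we may assume $v=1$ and $[-1,1]\subset Z(f)$.

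Fix $T$ with $T/6-2>\Lambda$. Let $(X,V)$ be the solution for $\tilde f:=f+e^{-t_*}g$, and let $\mathcal E$ be its Lyapunov function. Put $\tau:=t-t_*$. Below, $o(1)$ refers to $t_*\to\infty$. For large $t_*$ we have $\tilde f\in\mathcal F$. By Lemma \ref{lem:settle} and continuous dependence, we can let $t_1\to\infty$ so slowly that
\[
t_1-t_*\to-\infty,\qquad X(t_1)\to1,\qquad V(t_1)\to1,\qquad e^{t_1}\tilde f(X(t_1))\to0.
\]

Consider times $t\geq t_1$ with $\tau\leq\tau_0$. Monotonicity of $\mathcal E(t;1)$ gives $(V-1)^2/2\leq e^\tau+o(1)$, so $V\geq0.8-o(1)$. Whenever $|X|\leq1$, we have $X'\geq V-X-o(1)$, because $f'(X)=0$ and $\xi\to0$. Hence $X\geq0.8-o(1)$ as well. It follows that $g'(X)=1$ and $f'(X)\geq0$. Thus $V'\leq-e^\tau$ and $X'\leq V-X$, and integration gives
\begin{equation}\label{leave}
V\leq1-e^\tau+o(1),\qquad X\leq1-\tfrac12e^\tau+o(1).
\end{equation}
Also $\mathcal E(t;0)\leq\mathcal E(t_1;0)=1/2+o(1)$.

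Along a sequence $t_*\to\infty$, the state at $\tau=\tau_0$ therefore converges to a point with $0.8\leq X\leq0.99$, $V\geq0.8$ and $J\leq1/2$. The solution of Lemma \ref{lem:cone} starting at this point keeps $X$ in a compact subset of $(-1,1)$. In that region the perturbed system is
\[
X'=V-X-\xi e^\tau g'(X),\qquad V'=-e^\tau g'(X),
\]
and $\xi\to0$ uniformly for $\tau\in[\tau_0,T]$. So the perturbed trajectories converge uniformly on $[\tau_0,T]$ to that solution. Their lengths eventually exceed $\Lambda$.
\end{proof}

\subsection{Unbounded damping}
For large $\xi$, the variable $V$ is almost frozen and $X$ follows a Tikhonov regularization path centered at $V$. Such paths can have infinite length, as shown by Torralba \cite{Tor} and by Bolte and Pauwels \cite{BP}. We transfer this zigzag mechanism to the flow.

\begin{proof}[Proof of Theorem \ref{thm:sharp} (ii)]
We again verify (P). Let $f\in\mathcal F$. Choose orthonormal coordinates in which the limit $v$ of Lemma \ref{lem:settle} is the origin and the interior of $Z(f)$ contains a closed disc with center $(\rho,0)$ and radius $2r$, where $\rho,r>0$. Define
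\[
b:=\frac12\sqrt{r\rho/N},\qquad p_i:=\big(\rho+ir/N,\,(-1)^ib\big),\quad0\leq i\leq N.
\]
Fix $N$ so large that $b\leq r$ and $(N-1)b>\Lambda$. All $p_i$ lie in the interior of $Z(f)$, and
\[
\dual{p_l-p_i,p_i}\geq r\rho/N-2b^2>0\qquad\text{for }l>i.
\]
Let $\phi\geq0$ be a smooth convex function that vanishes exactly on $(-\infty,0]$ and is affine on $[1,\infty)$. Put $\psi_i(x):=\phi(\dual{p_i-x,p_i})$ for $0\leq i<N$. Then $\psi_i(p_l)=0$ for $l\geq i$, and all $\psi_i$ vanish near $p_N$. With $\lambda(t):=\xi(t)e^t$, set
\[
g:=\sum_{i=0}^{N-1}\frac{\psi_i}{\lambda(t_*+iT)}.
\]
For large $t_*$ we have $f+g\in\mathcal F$, and $g\to0$ as required in (P) when $t_*\to\infty$. Let $(X,V)$ be the solution for $f+g$. By \eqref{bdd} with $z=p_N$, it is bounded independently of $T>0$ and of large $t_*$. The constants $K$ below are also independent of $T$ and $t_*$.

\emph{Step 1: $V$ is almost frozen.} We claim that, for fixed $T$,
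\begin{equation}\label{frozen}
\sup_{t_*\leq t\leq t_*+NT}\nm{V(t)}\to0\qquad\text{as }t_*\to\infty.
\end{equation}
Fix a large $t_1$. As $t_*\to\infty$, the state at time $t_1$ converges to the unperturbed state. If $\int^\infty1/\xi<\infty$, then \eqref{parts} gives
\[
\nm{V(t)}\leq\nm{V(t_1)}+\frac K{\xi(t_1)}+K\int_{t_1}^\infty\frac1\xi,\qquad t\geq t_1.
\]
If $\int^\infty1/\xi=\infty$, then $f(0)=0$ by Lemma \ref{lem:settle}. For $t_1\leq t\leq t_*+NT$, \eqref{dE} gives
\[
\frac12\nm{V(t)}^2\leq\mathcal E(t_1;0)+e^tg(0)\leq\mathcal E(t_1;0)+\frac{Ke^{NT}}{\xi(t_*)}.
\]
In both cases, let $t_*\to\infty$ and then $t_1\to\infty$. By Lemma \ref{lem:settle}, this proves \eqref{frozen}.

\emph{Step 2: $X$ visits each $p_i$.} Fix $i<N$, and let $t-t_*\in[(i+\frac13)T,(i+\frac23)T]$. Since $\xi$ is nondecreasing, the ratio $\lambda(t)/\lambda(t_*+jT)$ is at least $e^{T/3}$ for $j\leq i$ and at most $e^{-T/3}$ for $j>i$. The nonnegative convex functions $f,\psi_0,\ldots,\psi_i$ vanish at $p_i$. Hence
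\[
\lambda(t)\dual{\nabla(f+g)(X),X-p_i}\geq e^{T/3}\psi_i(X)-Ke^{-T/3}.
\]
With $u:=\dual{p_i-X,p_i}$, we obtain from \eqref{scalar}
\[
\frac12\frac{\rm d}{{\rm d}t}\nm{X-p_i}^2\leq-\nm{X-p_i}^2+\big(u-e^{T/3}\phi(u)\big)+Ke^{-T/3}+K\nm V.
\]
Because $\phi$ is convex, vanishes at $0$ and is positive on $(0,\infty)$, we have $\sup_u(u-e^{T/3}\phi(u))\to0$ as $T\to\infty$. Choose $T$ large, and then $t_*$ large according to \eqref{frozen}. Gronwall's inequality gives $\nm{X-p_i}\leq b/2$ at time $t_*+(i+\frac23)T$, for every $i<N$.

Since $\nm{p_{i+1}-p_i}\geq2b$, the length is at least $(N-1)b>\Lambda$.
\end{proof}

\section{Viscous Damping and Discrete Methods}\label{sec:more}
\subsection{Flows with supercritical viscosity}
In the time $t=\gamma s$ for \eqref{IMOG}, or $t=(\alpha-1)\ln(s/s_0)$ for \eqref{MAVD} started at $s_0>0$, both systems take the form
\begin{equation}\label{visc}
X'=D,\qquad D'=-D-P/\eta,\qquad P\in C(X),\qquad\dual{q-P,D}\leq0\quad\forall\,q\in C(X).
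\end{equation}
Now $\eta=\eta_0e^{-\theta t}$, where $\theta=0$ for \eqref{IMOG} and $\theta=2/(\alpha-1)$ for \eqref{MAVD}. So $\alpha>3$ corresponds to $\theta<1$. We set $V:=X+D$ and keep the definition \eqref{R} of $R$.

\begin{thm}[\bf Viscous damping]\label{thm:visc}
If $0\leq\theta<1$, every solution of \eqref{visc} with $X$ bounded satisfies $\Len(X)\leq K(n,\theta)R$.
\end{thm}
\begin{proof}
The energies $W_j:=f_j(X)+\frac\eta2\nm D^2$ satisfy $W_j'\leq-(1+\theta/2)\eta\nm D^2$. For $z\in\R^n$, put
\[
w:=\frac1\eta\min_j\,[W_j-f_j(z)],\qquad\psi:=\dual{D,X-z}+\frac12\nm{X-z}^2\geq-\frac12\nm D^2.
\]
Using \eqref{cvx} for the second inequality, we find
\begin{equation}\label{wpsi}
w'\leq\theta w-\Big(1+\frac\theta2\Big)\nm D^2,\qquad\psi'\leq\frac32\nm D^2-w,\qquad(w+\theta\psi)'\leq-(1-\theta)\nm D^2.
\end{equation}
Let $x_k:=X(k)$ and $a_k^2:=\int_k^{k+1}\nm D^2$. The length of $X$ on $[k,k+1]$ is at most $a_k$. For $z=X(t)$, the quantity $w+\theta\psi$ is nonnegative at time $t$ and at most $KR^2$ at time $0$. Hence $\sum_ka_k^2\leq KR^2$.

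Now let $l\geq k+2$ and $z\in\conv\{x_i:i\geq l\}$. Then $f_j(z)\leq W_j(l)$ for all $j$, so $w\geq0$ on $[0,l]$. Put $A:=a_k^2+\nm{x_k-z}^2$. Choose $s_1\in[k,k+\frac13]$ and $s_2\in[k+\frac23,k+1]$ at which $\nm D^2\leq3a_k^2$. At both times $|\psi|\leq KA$.

The second inequality in \eqref{wpsi} gives $\int_{s_1}^{s_2}w\leq KA$. The first shows that $e^{-\theta t}w$ is nonincreasing, so $w(s_2)\leq KA$. Choose $s_3\in[l-1,l]$ with $\nm{D(s_3)}\leq a_{l-1}$. Then $(w+\theta\psi)(s_3)\geq-a_{l-1}^2$. Integrating the third inequality over $[s_2,s_3]$ gives
\[
\sum_{i=k}^{l-1}a_i^2\leq K\big(A+a_{l-1}^2\big).
\]
This implies \eqref{cacc}, and Theorem \ref{thm:crit} applies.
\end{proof}

\subsection{The accelerated proximal gradient method}
Here we allow composite objectives $f_j=\varphi_j+r_j$. Each $\varphi_j$ is convex with $L$-Lipschitz gradient, and each $r_j$ is proper, closed and convex. Starting from $x_1=x_0$ in the common domain, consider the method of Tanabe et al.\ \cite{TFY} with the momentum of \cite{CD,SBC}:
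\begin{equation}\tag{APG}\label{APG}
y_k=x_k+\frac{k-1}{k+\alpha-1}(x_k-x_{k-1}),\qquad x_{k+1}=\mathop{\rm argmin}_{z\in\R^n}\ \max_jQ_{j,k}(z),
\end{equation}
where
\[
Q_{j,k}(z):=\varphi_j(y_k)+\dual{\nabla\varphi_j(y_k),z-y_k}+r_j(z)-f_j(x_k)+\frac L2\nm{z-y_k}^2.
\]
For $m=1$ this is the Chambolle--Dossal variant of FISTA, whose iterates are bounded whenever a minimizer exists \cite{CD}. For general $m$, \eqref{d1} below shows that the iterates are bounded if the common lower level sets are.

\begin{thm}[\bf Finite length of the iterates]\label{thm:apg}
If $\alpha>3$, then
\[
\sum_{k\geq1}\nm{x_{k+1}-x_k}\leq K(n,\alpha)\sup_{k,l}\nm{x_k-x_l}.
\]
\end{thm}
\begin{proof}
We may assume $L=1$ and $B:=\sup_{k,l}\nm{x_k-x_l}<\infty$. Put
\[
d_k:=x_k-x_{k-1},\qquad b_k:=k+\alpha-1,\qquad\gamma_k:=(k-1)/b_k.
\]
Until the last step, $K$ depends only on $\alpha$, and $z$ ranges over the common domain.

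\emph{Step 1: two standard inequalities} (cf.\ \cite{TFY}). Each $Q_{j,k}$ is $1$-strongly convex, and
\[
f_j(z)-f_j(x_k)\leq Q_{j,k}(z)\leq f_j(z)-f_j(x_k)+\tfrac12\nm{z-y_k}^2.
\]
Comparing the values of $\max_jQ_{j,k}$ at $x_{k+1}$ and $x_k$ gives
\begin{equation}\label{d1}
f_j(x_{k+1})+\tfrac12\nm{d_{k+1}}^2\leq f_j(x_k)+\tfrac12\gamma_k^2\nm{d_k}^2,\qquad1\leq j\leq m.
\end{equation}
For each $z$, some $Q_{j,k}$ has a nonnegative directional derivative at $x_{k+1}$ towards $z$. For this $j$ we have $Q_{j,k}(z)\geq Q_{j,k}(x_{k+1})+\frac12\nm{z-x_{k+1}}^2$. Hence
\begin{equation}\label{d2}
f(x_{k+1};z)\leq\tfrac12\nm{y_k-z}^2-\tfrac12\nm{x_{k+1}-z}^2.
\end{equation}

\emph{Step 2: a Lyapunov sequence.} Put
\[
h_k:=\tfrac12\nm{x_k-z}^2,\qquad w_k:=f(x_k;z)+\tfrac12\nm{d_k}^2,\qquad\psi_k:=(k-1)(h_k-h_{k-1})+(\alpha-1)h_k.
\]
From $h_k-h_{k-1}=\dual{d_k,x_k-z}-\frac12\nm{d_k}^2$ we get
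\begin{equation}\label{psib}
-k^2\nm{d_k}^2\leq\psi_k\leq K\big(k^2\nm{d_k}^2+h_k\big),
\end{equation}
and also $\frac12\nm{y_k-z}^2\leq h_k+\gamma_k(h_k-h_{k-1})+\gamma_k\nm{d_k}^2$. So \eqref{d1} and \eqref{d2} give
\begin{equation}\label{d3}
w_{k+1}\leq w_k-\frac{1-\gamma_k^2}2\nm{d_k}^2,\qquad b_kw_{k+1}+\psi_{k+1}-\psi_k\leq\frac{b_k}2\nm{d_{k+1}}^2+k\nm{d_k}^2.
\end{equation}
Define $\mathcal L_k:=b_kb_{k-1}w_k+2\psi_k-b_{k-1}\nm{d_k}^2$. Since $b_k(1-\gamma_k)=\alpha$, \eqref{d3} implies
\[
\mathcal L_{k+1}-\mathcal L_k\leq\Big(2k+b_{k-1}-\frac\alpha2b_{k-1}(1+\gamma_k)\Big)\nm{d_k}^2.
\]
The coefficient is $(3-\alpha)k+O(1)$. So there is a positive multiple $N_0$ of $4$, depending only on $\alpha$, such that
\begin{equation}\label{dL}
\mathcal L_{k+1}-\mathcal L_k\leq-\frac{\alpha-3}2k\nm{d_k}^2,\qquad k\geq N_0.
\end{equation}
For $z=x_N$ with $N\geq N_0$, we have $\mathcal L_N=(\frac12b_Nb_{N-1}-(N-1)-b_{N-1})\nm{d_N}^2\geq0$. For the same $z$, \eqref{d2} and \eqref{psib} give $\mathcal L_{N_0}\leq KB^2$. Hence $\sum_{k\geq N_0}k\nm{d_k}^2\leq KB^2$.

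\emph{Step 3: dyadic blocks.} Let $N_i:=2^iN_0$, and call $\{k:N_i<k\leq N_{i+1}\}$ block $i$. Let $a_i^2$ be the sum of $k\nm{d_k}^2$ over block $i$. Then $a_i\leq KB$, and the sum of $\nm{d_k}$ over block $i$ is at most $a_i$. Each quarter of block $i$ contains an index with $k^2\nm{d_k}^2\leq8a_i^2$. Call such indices good.

Let $l\geq i+2$ and $z\in\conv\{x_{N_p}:p\geq l\}$. By \eqref{d1} and convexity, $w_k\geq0$ for $k\leq N_l$. Put $A:=a_i^2+\nm{x_{N_i}-z}^2$. Choose good indices $k_1$ and $k_2$ in the first and last quarters of block $i$. By \eqref{psib}, $|\psi_{k_1}|+|\psi_{k_2}|\leq KA$.

Sum the second inequality in \eqref{d3} over $k_1\leq k<k_2$. Since $w_k$ is nonincreasing, this gives $N_i^2w_{k_2}\leq KA$, and so $\mathcal L_{k_2}\leq KA$. At a good index $k_3$ of block $l-1$, \eqref{psib} gives $\mathcal L_{k_3}\geq-Ka_{l-1}^2$. Summing \eqref{dL} over $k_2\leq k<k_3$, we obtain
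\[
\sum_{p=i}^{l-1}a_p^2\leq K\big(A+a_{l-1}^2\big).
\]
Theorem \ref{thm:crit}, applied to the points $x_{N_i}$, gives $\sum_ia_i\leq K(n,\alpha)B$. The first $N_0$ steps add at most $N_0B$ to the length.
\end{proof}

\subsection{The critical momentum}
The condition $\alpha>3$ cannot be relaxed to $\alpha\geq3$.

\begin{thm}[\bf Nesterov's method]\label{thm:nag}
For every $x_0\in\R$ there is a coercive $f\in C^\infty(\R)$ with $0\leq f''\leq1$ such that the iterates
\[
x_1=x_0,\qquad y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-f'(y_k)
\]
are bounded and satisfy $\sum_k|x_{k+1}-x_k|=\infty$.
\end{thm}
\begin{proof}
Boundedness follows from \eqref{d1} and coercivity. Each iterate depends continuously on $f'$, so the construction of Lemma \ref{lem:diag} applies. It suffices to verify (P) for the iterates.

Put $\theta_k:=(k+1)/2$ and $v_k:=x_k+(\theta_k-1)(x_k-x_{k-1})$. The method becomes
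\begin{equation}\label{three}
y_k=x_k+\frac{v_k-x_k}{\theta_{k+1}},\qquad v_{k+1}=v_k-\theta_{k+1}f'(y_k),\qquad x_{k+1}=x_k+\frac{v_{k+1}-x_k}{\theta_{k+1}}.
\end{equation}
The last relation is equivalent to
\begin{equation}\label{avg}
(k+1)(k+2)x_{k+1}=k(k+1)x_k+2(k+1)v_{k+1}.
\end{equation}
For $f\in\mathcal F$, let $\mathcal E_k(z):=\theta_k^2f(x_k)+\frac12(v_k-z)^2$. We have $f(x_{k+1})\leq f(y_k)-\frac12f'(y_k)^2$, $v_k-y_k=(\theta_{k+1}-1)(y_k-x_k)$ and $\theta_{k+1}(\theta_{k+1}-1)\leq\theta_k^2$. With convexity and $f\geq0$, these give the usual estimate
\begin{equation}\label{dEk}
\mathcal E_{k+1}(z)-\mathcal E_k(z)\leq-\theta_{k+1}\big[f'(y_k)(y_k-z)-f(y_k)\big]\leq\theta_{k+1}f(z).
\end{equation}
By \eqref{ball}, $\sum_k\theta_{k+1}|f'(y_k)|<\infty$. So $v_k$ has a limit $v$, and $x_k,y_k\to v$ by \eqref{three} and \eqref{avg}. Since $\theta_k^2f(x_k)$ is bounded, $v\in Z(f)$. Moreover, $\liminf\theta_{k+1}^2|f'(y_k)|=0$ and $f(x_{k+1})\leq|f'(y_k)||y_k-v|$. Hence $\mathcal E_k(v)\to0$.

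As in the proof of Theorem \ref{thm:sharp} (i), normalize so that $v=1$ and $[-1,1]\subset Z(f)$, and take the same $T$ and $g$. Run the method on $\tilde f:=f+\varepsilon g$ and let $\varepsilon\to0$. Put $\tau_k:=\ln(\varepsilon\theta_k^2)$, and let $k_*$ be the last index with $\tau_k\leq\tau_0$. Let $k_1\to\infty$ so slowly that
\[
\varepsilon k_1^2\to0,\qquad x_{k_1}\to1,\qquad v_{k_1}\to1,\qquad\theta_{k_1}^2\tilde f(x_{k_1})\to0.
\]
For $k_1\leq k\leq k_*$ we have $\varepsilon\sum_{k_1<i\leq k}\theta_i=e^{\tau_k}+o(1)$. So \eqref{dEk} with $z=1$ gives $v_k\geq0.8-o(1)$. The same bound holds for the convex combinations $x_k$ and $y_k$. Hence $\tilde f'(y_k)\geq\varepsilon$, and \eqref{three} and \eqref{avg} give the analogue of \eqref{leave}:
\[
v_k\leq1-e^{\tau_k}+o(1),\qquad x_k\leq1-\tfrac12e^{\tau_k}+o(1).
\]
Also $\mathcal E_{k_*}(0)\leq1/2+o(1)$. Along a sequence $\varepsilon\to0$, the state $(x_{k_*},v_{k_*})$ thus converges to admissible initial data for Lemma \ref{lem:cone}.

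For $k\geq k_*$, and as long as $|y_k|\leq1$, the middle relation in \eqref{three} reads
\[
v_{k+1}=v_k-\theta_{k+1}^{-1}e^{\tau_{k+1}}g'(y_k),\qquad\text{where}\quad\theta_{k+1}^{-1}=(1+o(1))(\tau_{k+1}-\tau_k)\to0.
\]
So \eqref{three} is a consistent one-step discretization of the Lipschitz system in Lemma \ref{lem:cone}. The limiting solution keeps $X$ in a compact subset of $(-1,1)$, so the interpolated iterates converge to it uniformly on $[\tau_0,T]$. Their lengths eventually exceed $\Lambda$, which proves (P).
\end{proof}

\section{Conclusion}\label{sec:con}
In this paper, we showed that bounded trajectories of \eqref{HAMG} on $\R^n$ have finite length whenever the normalized damping stays between two positive constants. Among monotone damping laws, a positive finite limit is also necessary. Weaker damping allows inertial oscillations to persist, and stronger damping allows the zigzags of a Tikhonov path. For the accelerated proximal gradient method, finite length holds for every $\alpha>3$ and fails at $\alpha=3$.

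Two questions remain open. Our constants grow very quickly with $n$. Some growth is unavoidable even for gradient flows \cite{GBR}, but we do not know the correct order. We have also not classified damping laws that oscillate and approach $0$ or $\infty$ only along subsequences.

\end{document}
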